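# BEYOND THE INNER ULA: NESTED ARRAY INTERPOLATION WITH UP TO 2M−1 POSITIVE SOURCES IN A NARROW SECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One noiseless snapshot of a nested array with $2M$ sensors is known to have a unique positive semidefinite (PSD) Toeplitz completion when it is generated by at most $M$ positive sources. That guarantee uses only the first $M+1$ sensors. We determine, up to an absolute constant factor, how many more sources the remaining sensors allow. For $M\ge2$ and positive sources whose spatial frequencies lie in an unknown arc of length $\Delta$, the completion is unique for up to $\min\{2M-1,\,M+c/\Delta\}$ sources, where $c>0$ is an absolute constant. No minimum separation or regularizer is needed. Conversely, uniqueness cannot be guaranteed beyond $\min\{2M-1,\,M+8\pi/\Delta\}$ sources. In particular, the exact limit is $2M-1$ when $\Delta\le c/(M-1)$. Under the same sufficient condition, the interpolation error is at most linear in the noise level, with a constant depending only on $M$.

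***Index Terms***— Nested arrays, Positive sources, Toeplitz completion, Convex feasibility, Exponential sums.

## 1. INTRODUCTION

A nested array [1] combines a short uniform linear array (ULA) with widely spaced outer sensors, so that $P=2M$ sensors span an aperture of order $M^2$. With a single snapshot, this aperture can be exploited by interpolating the measurements at the vacant positions. Sarangi, Hücümenoğlu and Pal [2] proved that Toeplitz rank minimization does this exactly for every configuration of $K$ real sources if and only if $K\le M$. Hücümenoğlu, Sarangi, Rajamäki and Pal [3] then showed that a convex feasibility search suffices for $K\le M$ positive sources.

The proof in [3] rests on the rank deficiency of a fully observed Toeplitz block, which is lost once $K>M$. Other separation-free guarantees do not cover this range either. The results of [4, 5] assume Chebyshev-type conditions on the measurement functions. The count $K<P$ that follows from such conditions, quoted in [6, Sec. II], is false for the nested array on the whole circle (see Section 3). The main theorem of [6] requires $K+1$ integers whose nonnegative differences are all sensor positions. For the nested array this forces $K\le M$, since two of any $M+2$ integers differ by a multiple of $M+1$. A known sector can be imposed through an additional matrix inequality [7], but that changes the program.

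The closest geometric precedent is due to Barvinok and Novik [8] and Barvinok, Lee and Novik [9]. For the frequencies $1,3,\dots,2k-1$, they showed that any $k$ points in a sufficiently short arc span a face of the convex hull of the moment curve. We prove a quantitative statement of this kind for the nested array, by a different method.

**Contributions:** We show that the feasibility search of [3], without modification, handles more than $M$ positive sources when they lie in a sufficiently short arc. For $M\ge2$ and arc length $\Delta\le c$, the number of additional sources is of order $\min\{M,1/\Delta\}$, and this order is optimal. The search is told neither the position nor the length of the arc. We also prove a linear error bound for noisy measurements.

## 2. PROBLEM FORMULATION

Let $M\ge2$ and $N=M(M+1)$. In units of half a wavelength, the nested array is
$$\mathbb S_{\rm nest}=\{0,1,\dots,M\}\cup\{m(M+1)-1\}_{m=2}^M .$$
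Consider $K$ sources with amplitudes $x_k>0$ and spatial frequencies $\omega_k=\pi\sin\theta_k$, taken modulo $2\pi$. The virtual ULA and the nested array receive
$$[\mathbf y_{\rm full}]_l=\sum_{k=1}^K x_ke^{jl\omega_k}\quad(0\le l<N),\qquad \mathbf y_{\rm nest}=\mathbf S\mathbf y_{\rm full}+\mathbf z. \tag{1}$$
Here $\mathbf S$ selects the entries indexed by $\mathbb S_{\rm nest}$, and $\mathbf z$ is noise. We write $\mu=\sum_kx_k\delta_{\omega_k}$.

### 2.1. Review of Interpolation by Feasibility Search

Let $\mathcal T_N(\mathbf u)$ be the Hermitian Toeplitz matrix with first column $\mathbf u$. The feasibility search returns any element of
$$\mathcal T^+_{\mathbf y_{\rm nest}}=\{\mathcal T_N(\mathbf u)\succeq\mathbf 0:\ \mathbf S\mathbf u=\mathbf y_{\rm nest}\}.$$
By Carathéodory's theorem [10], $\mathcal T_N(\mathbf u)\succeq\mathbf 0$ if and only if $u_l=\int e^{jlt}d\nu(t)$ for $0\le l<N$, for some nonnegative measure $\nu$ on $(-\pi,\pi]$.

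**Theorem 1** ([3, Theorem 2]). *If $\mathbf z=\mathbf 0$ and $K\le M$, then $\mathcal T^+_{\mathbf y_{\rm nest}}=\{\mathcal T_N(\mathbf y_{\rm full})\}$.*

The sensors beyond position $M$ play no part in this result, which raises the following question.

**(Q):** *When do the outer sensors make the completion unique for more than $M$ positive sources, and for how many more?*

## 3. ROLE OF THE OUTER SENSORS: SOURCE COUNT VERSUS ANGULAR SPREAD

Some restriction on the sources is unavoidable. Place equal sources at the $M+1$ frequencies $2\pi k/(M+1)$. No nonzero sensor position is a multiple of $M+1$, so a rotation by $\pi/(M+1)$ leaves $\mathbf y_{\rm nest}$ unchanged. However, it reverses the sign of $[\mathbf y_{\rm full}]_{M+1}$.

For $0<\Delta\le2\pi$, let $K^*(\Delta)$ be the largest $K$ such that, without noise, $\mathcal T^+_{\mathbf y_{\rm nest}}$ is a singleton for all configurations of at most $K$ positive sources in a closed arc of length $\Delta$. Theorem 1 and the example give $K^*(2\pi)=M$.

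**Theorem 2.** *There is an absolute constant $c\in(0,1)$ such that, for all $M\ge2$ and $0<\Delta\le2\pi$,*
$$\min\{2M-1,\ M+\lfloor c/\Delta\rfloor\}\ \le\ K^*(\Delta)\ \le\ \min\{2M-1,\ M+8\pi/\Delta\}.$$

As usual for positive sources [4], the lower bound comes from a nonnegative trigonometric polynomial that vanishes at the sources. We construct it for any array of integer positions of the form
$$\mathbb S=\{0,\dots,M\}\cup\{s_2,\dots,s_J\},\qquad 1\le J\le M,\quad s_1=M,\quad s_m-s_{m-1}\ge M. \tag{2}$$
Put $L=s_J$ and $K_0=M+J-1$. Let $V$ be the real span of $\cos st$ and $\sin st$ for $s\in\mathbb S$, so that $\dim V=2K_0+1$. We say that a polynomial $B$ *divides* $p$ if $p/B$ is entire.

**Proposition 1.** *For each array (2) there is $h\in(0,1]$ with the following property. If $b_1,\dots,b_{K_0}\in[-h,h]$ and $B(t)=\prod_k(t-b_k)^2$ divides a nonzero $p\in V$, then $p/B$ has no zero in $[-\pi,\pi]$. Moreover, there are absolute constants $c_0>0$ and $M_0$ such that $h=c_0M/L$ works whenever $M\ge M_0$.*

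Proposition 1 is proved in Section 4.

*Proof of Theorem 2. Lower bound.* Take $s_m=m(M+1)-1$ in (2). Then $\mathbb S\subseteq\mathbb S_{\rm nest}$ and $L\le2JM$. Only finitely many pairs $(M,J)$ have $M<M_0$, so $h=c/J$ works for all these arrays, with an absolute $c\in(0,1)$.

By Theorem 1, it remains to treat at most $K_0=M+J-1$ sources, where $2\le J\le M$ and $J-1\le c/\Delta$. In this case $\Delta\le2c/J=2h$. Rotations preserve the PSD constraint, so we may assume that the sources lie in $[-h,h]$. List them as $b_1,\dots,b_{K_0}$, with repetitions if necessary.

Consider the Hermite interpolation map
$$V\to\mathbb R^{2K_0},\qquad p\mapsto\big(p[b_1],\ p[b_1,b_1],\ \dots,\ p[b_1,b_1,\dots,b_{K_0},b_{K_0}]\big), \tag{3}$$
where brackets denote divided differences. Its kernel consists of the elements divisible by $B$. By Proposition 1, the functional $p\mapsto(p/B)(0)$ is injective on this kernel. Hence the kernel has dimension one, and (3) is onto. Choose $p$ in the kernel with $p/B>0$ on $[-\pi,\pi]$.

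If $\nu$ represents a feasible matrix, then $\int p\,d\nu=\int p\,d\mu=0$. Thus $\nu$ is supported on the points $b_k$. Since (3) is onto, $V$ interpolates arbitrary values at these points, and so $\nu=\mu$.

*Upper bound.* Suppose that a real signed measure $\sigma\ne0$ has at most $2k\le4M$ atoms, all in the arc, and that its moments vanish on $\mathbb S_{\rm nest}$. Its positive and negative parts give the same $\mathbf y_{\rm nest}$, and one of them has at most $k$ atoms. They give different $\mathbf y_{\rm full}$: otherwise $2N-1\ge4M$ consecutive moments of $\sigma$ would vanish, and a Vandermonde system would force $\sigma=0$. Therefore $K^*(\Delta)\le k-1$.

The sensors impose $4M-1$ real equations, so such a $\sigma$ exists on any $4M$ points. This gives $K^*(\Delta)\le2M-1$, which suffices unless $8\pi/\Delta<M-1$.

In that remaining case, put $\ell=\lceil\Delta(M+1)/(2\pi)\rceil>4$ and $r=\lceil2M/(\ell-2)\rceil$. Then $r\le\lceil8\pi/\Delta\rceil<M$. For small distinct offsets $\tau_1,\dots,\tau_r>0$, the points
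$$\tau_i+\frac{2\pi k}{M+1},\qquad 1\le i\le r,\quad 0\le k<\ell,$$
are distinct modulo $2\pi$ and lie in $[0,\Delta]$. There are $r\ell\ge2M+2r$ of them. Give exactly $2M+2r$ of them unknown real weights $w_{ik}$, and give the others weight zero.

The $2r$ real equations $\sum_kw_{ik}e^{-2\pi jk/(M+1)}=0$ annihilate every sensor congruent to $-1$ modulo $M+1$. The sensors $0,\dots,M-1$ add $2M-1$ equations. A nonzero solution therefore exists, and $K^*(\Delta)\le M+r-1\le M+8\pi/\Delta$. $\square$

**Other Outer Geometries:** The same argument applies to every array (2) with $M\ge M_0$. Its PSD completion is unique for up to $|\mathbb S|-1$ positive sources in an arc of length $2c_0M/L$.

### 3.1. Extension to Noisy Measurements

**Theorem 3.** *Suppose that $K\le\min\{2M-1,M+c/\Delta\}$ positive sources lie in an arc of length $\Delta$. There is a constant $C_M$, depending only on $M$, such that*
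$$\|\mathbf u-\mathbf y_{\rm full}\|_2\le C_M\|\mathbf S(\mathbf u-\mathbf y_{\rm full})\|_2\qquad\text{whenever }\mathcal T_N(\mathbf u)\succeq\mathbf 0 .$$

*Proof.* First let $K>M$, and use the preceding proof with $J=K-M+1$. Normalize $p$ to have unit coefficient norm. The quotient $p/B$ is a divided difference of $p$, so it is continuous in $(b,p,t)$. By compactness, $p\ge\kappa B$ on $[-\pi,\pi]$, with $\kappa>0$ independent of $b$. The surjections (3) are continuous in $b$, so they have uniformly bounded right inverses.

Thus each $e^{jlt}$ with $0\le l<N$ has a Hermite interpolant $q_l\in V+jV$ with uniformly bounded coefficients. Newton's remainder formula gives $|e^{jlt}-q_l(t)|\le C\,p(t)$ on $[-\pi,\pi]$. Let $\nu$ represent $\mathbf u$. Since $\int p\,d\mu=0$,
$$\Big|\int e^{jlt}\,d(\nu-\mu)\Big|\le\Big|\int q_l\,d(\nu-\mu)\Big|+C\int p\,d(\nu-\mu).$$
Both terms are bounded by constant multiples of $\|\mathbf S(\mathbf u-\mathbf y_{\rm full})\|_2$.

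For $K\le M$, the same inequality holds with $p=\prod_k|e^{jt}-e^{j\omega_k}|^2$ and $q_l=e^{-jKt}Q_l(e^{jt})$, where $Q_l(z)$ is the remainder of $z^{l+K}$ modulo $\prod_k(z-e^{j\omega_k})^2$. $\square$

If $\|\mathbf z\|_2\le\epsilon$, every PSD completion with $\|\mathbf S\mathbf u-\mathbf y_{\rm nest}\|_2\le\epsilon$ therefore has error at most $2C_M\epsilon$. This covers both the noisy feasibility search and the constrained least squares estimator of [3].

## 4. CONSTRUCTION OF THE NONNEGATIVE POLYNOMIAL

We first control the zeros of $p/B$ near the sources, and then on the rest of the circle. Constants in $O(\cdot)$ are absolute. We fix a sufficiently small absolute constant $\delta>0$, and then take $n$ sufficiently large.

### 4.1. Zeros of Exponential Sums

We use the following uniform version of the classical saddle point method.

**Lemma 1.** *There are $\eta>0$ and $n_0$ with the following property. Let $\Phi_0,\psi$ be holomorphic on $|x|\le1/2$, with $|\Phi_0|\le1$, $|\psi|\le\eta$ and $\Phi_0(0)=\Phi_0'(0)=0$. Suppose that $\operatorname{Re}\Phi_0(x)\le-x^2/60$ for real $x$. Then*
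$$\Big|\int_{-1/4}^{1/4}e^{n(\Phi_0+\psi)}dx\Big|>e^{-n/2000}\qquad(n\ge n_0).$$

*Proof.* Put $\Phi=\Phi_0+\psi$. Since $|\Phi_0''(0)|\ge1/30$, Cauchy's estimates and Rouché's theorem give a zero $x_*=O(\eta)$ of $\Phi'$. Also $\Phi(x_*)=O(\eta)$.

The function $\Phi(x_*+x)-\Phi(x_*)-\Phi_0(x)$ vanishes to second order at $0$, and its second derivative is $O(\eta)$ on $[-1/4,1/4]$. For small $\eta$, it follows that $\operatorname{Re}(\Phi(x_*+x)-\Phi(x_*))\le-x^2/120$ there. Rescale $x$ by $n^{-1/2}$. Since $\Phi'''=O(1)$, dominated convergence shows that the integral over $x_*+[-1/4,1/4]$ equals
$$e^{n\Phi(x_*)}n^{-1/2}\Big(\sqrt{-2\pi/\Phi''(x_*)}+o(1)\Big),$$
uniformly in $\Phi$. The two segments joining this path to the original one contribute at most $e^{-n(1/960-O(\eta))}$. Taking $\eta$ small proves the claim. $\square$

Let $D=d/dt$ and $A(\lambda)=\prod_{i=0}^n(\lambda-a_i)$, where $|a_i|\le L$. The solutions of $A(D)p=0$ are the functions
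$$p(t)=\frac1{2\pi j}\oint e^{\lambda t}\frac{R(\lambda)}{A(\lambda)}\,d\lambda,\qquad\deg R\le n, \tag{4}$$
where the contour encloses all $a_i$. Let $G(t)=t^n/n!+\cdots$ be the solution with $R=1$, so that $p=R(D)G$. For $|\lambda|>L$ we also have $R(\lambda)/A(\lambda)=\int e^{-\lambda t}p(t)\,dt$, taken along the ray $\lambda t>0$. Define
$$H=\delta n/L,\qquad\rho=\delta H .$$

**Lemma 2.** *For large $n$, suppose that $B(t)=\prod_{i=1}^n(t-\beta_i)$, with complex $|\beta_i|\le\delta\rho$, divides a nonzero solution (4). Then:*

*(i) $R$ has no zero in $|\lambda|\le n/\rho$;*

*(ii) $f=p/B$ has no zero in $|t|\le H$.*

Part (ii) amounts to the nonvanishing of the Harish-Chandra–Itzykson–Zuber integral on a polydisc whose normalized radius is independent of the dimension. That question was raised in [11] and treated in [12], and we claim no priority for it. We also need part (i), so we prove both parts directly.

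*Proof. Step 1: (i) implies (ii).* Normalize $R=\prod_{i=1}^n(1-r_i\lambda)$, with $|r_i|\le\rho/n$. For $|t|=H$, substitute $\lambda=(n/t)e^{jx}$ in (4):
$$p(t)=\frac{(et/n)^n}{2\pi}\int_{-\pi}^{\pi}e^{n(e^{jx}-1-jx+\psi(x))}dx,\qquad n\psi=\sum_i\log(1-r_i\lambda)-\sum_i\log(1-a_i/\lambda).$$
Here $\psi=O(\delta)$ for $|\operatorname{Im}x|\le1/2$. Since $\cos x-1\le-x^2/5$ on $[-\pi,\pi]$, the part of the integral with $|x|\ge1/4$ is $O(e^{-n/100})$. Lemma 1 gives $p(t)\ne0$.

This remains true when all $r_i$ and $a_i$ are multiplied by $\tau\in[0,1]$. At $\tau=0$ the function is $t^n/n!$. By the argument principle, $p$ has exactly $n$ zeros in $|t|\le H$, which proves (ii).

*Step 2: if $f$ has no zero in $|t|<H$, then (i) holds.* We begin with a growth estimate of the type used by Tijdeman [13]. Let $G_k(t)$ be the divided difference of $\lambda\mapsto e^{\lambda t}$ at $a_0,\dots,a_k$. Then
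$$p=\sum_{k=0}^nd_kG_k,\qquad d_k=\Big(\prod_{i<k}(D-a_i)\Big)p(0).$$
The Hermite–Genocchi formula gives $|G_k(t)|\le|t|^ke^{L|t|}/k!$. Cauchy's estimates give $|d_k|\le k!\rho^{-k}e^{L\rho}\max_{|t|=\rho}|p|$. Hence, for $r\ge\rho$,
$$\max_{|t|=r}|p|\le(n+1)(r/\rho)^ne^{2Lr}\max_{|t|=\rho}|p|.$$

Normalize $f(0)=1$, and put $m(r)=\log\max_{|t|=r}|f|$. For $|t|\ge\rho$ we have $(1-\delta)^n\le|B(t)/t^n|\le(1+\delta)^n$. Therefore
$$m(r)\le m(\rho)+3\delta n+2Lr\qquad(r\ge\rho).$$
The Borel–Carathéodory inequality for $\log f$ on $|t|\le5\rho$ gives $m(\rho)\le m(5\rho)/2$. Since $L\rho=\delta^2n$, we obtain $m(5\rho)=O(\delta n)$. A second application gives
$$|\log f(t)|=O(\delta n)\ \ (|t|\le2\rho),\qquad\log|f(t)|\le O(\delta n)+2L|t|\ \ (t\in\mathbb C). \tag{5}$$

For $|\lambda|=n/\rho$ and $\tau\in[0,1]$, define
$$I_\tau(\lambda)=\int_{-1}^\infty e^{-nx}\prod_{i=1}^n\Big(1+x-\frac{\tau\lambda\beta_i}{n}\Big)\,f\Big(\frac{\tau n(1+x)}{\lambda}\Big)\,dx .$$
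The Laplace formula reads $R/A=(n/\lambda)^{n+1}e^{-n}I_1$.

By (5), for complex $|x|\le1/2$ the integrand is $e^{n(\log(1+x)-x+\psi)}$ with $\psi=O(\delta)$. For real $x>-1$ its modulus is at most $\exp\{n[\log(1+x+\delta)-x+O(\delta)(2+x)]\}$. Because $\log(1+x)-x\le-|x|/10$ for $|x|\ge1/4$, that range contributes $O(e^{-n/50})$. Lemma 1 gives $I_\tau(\lambda)\ne0$.

As $I_0$ is constant, $I_1$ has winding number zero on $|\lambda|=n/\rho$. Thus $R/A$ has winding number $-(n+1)$. All $n+1$ zeros of $A$ lie inside this circle, so $R$ has none on or inside it.

*Step 3: continuation.* Let $X$ be the compact set of pairs $(\beta,p)$ such that $|\beta_i|\le\delta\rho$ and $p$ is a unit-norm solution divisible by $B$. Its fibers over the polydisc of $\beta$ are unit spheres of nonzero complex vector spaces. The fibers and the polydisc are connected, so $X$ is connected.

The function $f(t)=p[\beta_1,\dots,\beta_n,t]$ depends continuously on the pair. Hence the subset of $X$ where (ii) holds is open. By Step 1, it contains $(0,G/\|G\|)$. At a limit point of this subset, Hurwitz's theorem shows that $f$ has no zero in $|t|<H$, and Steps 2 and 1 then give (ii). The subset is therefore also closed, and equals $X$. Step 2 now gives (i). $\square$

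### 4.2. Coincident Sources

From now on, $\mathbb S$ is an array (2) and
$$A(\lambda)=\lambda\prod_{s\in\mathbb S\setminus\{0\}}(\lambda^2+s^2),\qquad 2M\le n=2K_0\le4M .$$
The real solutions of $A(D)p=0$ form $V$. Put
$$g(t)=\sin^{2M}(t/2),\qquad W(\lambda)=\prod_{m=2}^J(1+\lambda^2/s_m^2)^{-1}.$$
The Laplace transform of $g$ is $(2M)!\,4^{-M}/\big(\lambda\prod_{k=1}^M(\lambda^2+k^2)\big)$. Separating the inner and outer residues in (4) gives, for some $\gamma>0$,
$$\gamma G=G_{\rm in}+G_{\rm out},\qquad G_{\rm in}=W(D)g,\qquad G_{\rm out}=\sum_{m=2}^Jo_m\cos s_mt,$$
where $W(D)e^{jkt}=W(jk)e^{jkt}$ and
$$|o_m|=\frac{(2M)!\,4^{-M}}{\prod_{k=1}^M(s_m^2-k^2)}\prod_{2\le i\le J,\ i\ne m}\frac{s_i^2}{|s_i^2-s_m^2|}.$$

Let $\alpha=s_m/M\ge m$. By the spacing in (2), each factor of the last product is at most $(\alpha+1)^2/(2\alpha+1)\le\alpha^2-1$. There are at most $M-2$ such factors. Also $(2M)!\le2M^{2M}$ and $s_m^2-k^2\ge M^2(\alpha^2-1)$. Hence
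$$\sum_m|o_m|\le2\cdot4^{-M}\sum_{m\ge2}(m^2-1)^{-2}\le4^{-M}. \tag{6}$$

For the inner part, put $z=\cot(t/2)$. Then $D^lg=M^l\pi_l(z)g$, where $\pi_0=1$ and $\pi_{l+1}$ is obtained from $\pi_l$ by the linear map
$$z^k\mapsto\Big(1-\frac k{2M}\Big)z^{k+1}-\frac k{2M}z^{k-1}.$$
Thus $\deg\pi_l\le\min\{l,2M\}$, and the absolute values of its coefficients sum to at most $1$. Also $\pi_l\to z^l$ coefficientwise as $M\to\infty$. Write $W(Mz)=\sum_lw_lz^l$. Since $s_m\ge mM$,
$$\frac{G_{\rm in}}g=\sum_lw_l\pi_l(z),\qquad\sum_l|w_l|x^l\le\prod_{m=2}^J\Big(1-\frac{x^2}{m^2}\Big)^{-1}\quad(0\le x<2). \tag{7}$$

**Lemma 3.** *For every array (2), $G>0$ on $(0,\pi]$.*

*Proof.* On $[\pi/2,\pi]$ we have $|z|\le1$. The product in (7) equals $2J/(J+1)$ at $x=1$, and $w_0=1$. Therefore $G_{\rm in}\ge2g/(J+1)\ge2^{1-M}/(M+1)>4^{-M}$, and (6) gives $G>0$.

On $(0,\pi/2]$ use the variable $v=\sin^2(t/2)$. Let $F_k$ be the function $G$ for the array truncated at $s_k$. It is a polynomial in $v$ whose lowest term is a positive multiple of $v^{M+k-1}$. It satisfies $(D^2+s_k^2)F_k=F_{k-1}$ for $k\ge2$. We claim that
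$$\partial_v^iF_k>0\quad\text{on }(0,\pi/2]\qquad(0\le i\le M+1-k).$$

This holds for $F_1$, a positive multiple of $v^M$. For $k\ge2$, put $Y=\partial_v^iF_k$ and $Z=\partial_v^iF_{k-1}$, and let primes denote $t$-derivatives. By induction, $Z'>0$. Since $D^2=v(1-v)\partial_v^2+(\tfrac12-v)\partial_v$, differentiating $i$ times in $v$ gives
$$Y''+2i\cot t\;Y'+(s_k^2-i^2)Y=Z.$$
The function $E=2ZY-(s_k^2-i^2)Y^2-Y'^2$ then satisfies
$$E(0)=0,\qquad E'=2Z'Y+4i\cot t\;Y'^2 .$$
Now $Y>0$ just to the right of $0$. At a first zero $t_0\in(0,\pi/2]$ of $Y$, we would have both $E(t_0)>0$ and $E(t_0)=-Y'(t_0)^2$. This contradiction proves the claim. Take $k=J$ and $i=0$. $\square$

### 4.3. Sources in an Arc

The last lemma is an instance of Cauchy's method of majorants. For $\chi=\sum_k\chi_k(t-t_0)^k$, write $\|\chi\|_\varrho=\sum_k|\chi_k|\varrho^k$. This norm is submultiplicative.

**Lemma 4.** *Let $\phi$ be holomorphic near $t_0$, with $\phi(t_0)\ne0$ and $\|\phi'/\phi\|_\varrho\le U$. If $|r_i|U\le1/2$ for all $i$ and $2\sum_i|r_i|<\varrho$, then*
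$$\Big|\Big(\prod_i(1-r_iD)\Big)\phi(t_0)\Big|\ge|\phi(t_0)|\prod_i(1-|r_i|U).$$

*Proof.* Put $\chi=\phi'/\phi$. The function $(1-r_1D)\phi=(1-r_1\chi)\phi$ has logarithmic derivative $\chi-r_1\chi'/(1-r_1\chi)$. At radius $\varrho'=\varrho-2|r_1|$, this has norm at most $\|\chi\|_{\varrho'}+2|r_1|\,\|\chi'\|_{\varrho'}\le\|\chi\|_\varrho$. Iterate. $\square$

*Proof of Proposition 1.* Fix the array, and suppose that no $h>0$ works. Take a convergent sequence of unit-norm counterexamples with $h\to0$. The limit $p$ is divisible by $t^n$, and $p/t^n$ has a zero in $[-\pi,\pi]$. But such a $p$ is a nonzero multiple of the even function $G$. This contradicts Lemma 3 and $G=t^n/n!+\cdots$.

It remains to show that $h=\delta\rho\ge2\delta^3M/L$ works for large $M$. By Lemma 2, $p/B$ has no zero in $[-H,H]$. By the same lemma, we may normalize the real polynomial $R$ as
$$R(\lambda)=\prod_{i=1}^n(1-r_i\lambda),\qquad|r_i|\le\delta^2/L,\qquad\sum_i|r_i|\le\rho\le4\delta^2. \tag{8}$$
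The function $p(-t)$ satisfies the same hypotheses, so it suffices to prove that $p\ne0$ on $[H,\pi]$.

*The range $H\le t\le6/5$.* For $5M/4\le\xi\le2L/\delta$, define
$$t(\xi)=\frac{A'(\xi)}{A(\xi)}-\frac{R'(\xi)}{R(\xi)}.$$
By (8), the second term has modulus at most $2\rho$. Hence
$$t(2L/\delta)\le\frac{n+1}{2n}H+2\rho<H,\qquad t(5M/4)\ge2\arctan\tfrac45-\frac1M-2\rho>\frac65 .$$
We can therefore choose $\xi$ with $t(\xi)=t$.

In (4), take the segment $\lambda=\xi(1+jx)$, $|\xi x|\le10L/\delta$, and close it by the left semicircle centered at $\xi$. Let $\Psi(\lambda)$ be the integrand divided by its value at $\xi$. We must show that $\xi^{-1}\oint\Psi\,d\lambda\ne0$.

On the semicircle we have $|\lambda-a_i|\ge7L/\delta$, $|e^{(\lambda-\xi)t}|\le1$ and $|R(\lambda)/R(\xi)|\le(1+20\delta)^n$. Also $A(\xi)\le\xi(3L/\delta)^n$. The semicircle therefore contributes $O(2^{-n})$.

On the segment, put $q(z)=(1-z^2)/(1+z^2)^2$. For $1\le k\le M$, expanding the squared modulus gives
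$$\frac{|\lambda^2+k^2|}{\xi^2+k^2}\ge1+q(k/\xi)x^2\ge(1+x^2)^{q(k/\xi)}.$$
For an outer sensor $s$, the function $s^2/(\lambda(\lambda^2+s^2))$ is the Laplace transform of $1-\cos st\ge0$. Its modulus on the segment is thus largest at $x=0$, which gives
$$\frac{|\lambda^2+s^2|}{\xi^2+s^2}\ge(1+x^2)^{-1/2}.$$
Since $q$ decreases on $[0,1]$ and has primitive $z/(1+z^2)$,
$$\frac12+\sum_{k=1}^Mq(k/\xi)-\frac{J-1}2\ \ge\ \frac M{1+M^2/\xi^2}-\frac M2\ \ge\ \frac{9M}{82}\ \ge\ \frac n{40}.$$
Consequently $|A(\lambda)|/A(\xi)\ge(1+x^2)^{n/40}$.

Because $R$ is real,
$$\Big|\frac{R(\lambda)}{R(\xi)}\Big|^2=\prod_i\Big(1+\frac{r_i^2\xi^2x^2}{(1-r_i\xi)^2}\Big)\le\exp\big(O(\delta^2n)\min\{x^2,1\}\big).$$
For small $\delta$ we conclude that $|\Psi|\le(1+x^2)^{-n/50}$ on the segment. The part $|x|\ge1/4$ thus contributes $O(e^{-n/1000})$.

For complex $|x|\le1/2$, the choice of $\xi$ gives $\Psi=e^{n\Phi_0}$, where
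$$n\Phi_0(x)=\sum_\zeta\pm\Big[\log\Big(1+\frac{j\xi x}{\xi-\zeta}\Big)-\frac{j\xi x}{\xi-\zeta}\Big].$$
The sum runs over the zeros of $R$, with sign $+$, and the zeros of $A$, with sign $-$. Each satisfies $|\xi-\zeta|\ge\xi$, so each bracket has modulus below $1/5$ and $|\Phi_0|\le1$. The bound on $|\Psi|$ gives $\operatorname{Re}\Phi_0(x)\le-x^2/60$ for real $|x|\le1/2$. By Lemma 1 with $\psi=0$, the central part of the integral exceeds all the rest in modulus. Hence $p(t)\ne0$.

*The range $6/5\le t\le\pi$.* On a fixed complex neighborhood of this interval, $|z|=|\cot(t/2)|\le3/2$. There $|\pi_l(z)|\le(3/2)^l$, while (7) gives $|w_l|=O((4/7)^l)$. By dominated convergence,
$$G_{\rm in}/g=W(Mz)+o(1)\qquad(M\to\infty),$$
uniformly over this neighborhood and over the arrays (2). Since $s_m\ge mM$, the modulus $|W(Mz)|$ lies between two positive absolute constants.

We have $g'/g=Mz$. Cauchy's estimates therefore give $\|G_{\rm in}'/G_{\rm in}\|_\varrho=O(M)$ about every point of the interval, with an absolute $\varrho>0$. On the interval, $g\ge(4/13)^M$. Lemma 4, (8) and $L\ge M$ now yield
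$$|R(D)G_{\rm in}(t)|\ge c_1(4/13)^Me^{-O(\delta^2M)}$$
for an absolute $c_1>0$. On the other hand, (6) and (8) give
$$|R(D)G_{\rm out}(t)|\le4^{-M}(1+\delta^2)^{4M}.$$
Since $4/13>1/4$, the first quantity is larger for small $\delta$ and large $M$. Hence $\gamma p(t)=R(D)G_{\rm in}(t)+R(D)G_{\rm out}(t)\ne0$. $\square$

## 5. CONCLUSION

For positive sources in an arc of length $\Delta\le c$, the outer sensors of a nested array with $M\ge2$ raise the limit of the convex feasibility search from $M$ to $M+\Theta(\min\{M,1/\Delta\})$ sources. The limit is exactly $2M-1$ for $\Delta\le c/(M-1)$, and this arc length is optimal up to a constant factor. We have not computed $c$, and the proof gives only a small value. The noise constant $C_M$ comes from compactness, and its growth with $M$ is not estimated. Finding the sharp constants remains open.
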